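# Locally Optimal Eigenvectors of Tight Frame Tensors: Lower Bounds Beyond the Regular Simplex

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a symmetric tensor $\mathcal S=\sum_{i=1}^n\lambda_iw_i^{\circ m}$ with real weights, generated by a tight frame of $n$ vectors in $\mathbb R^{n-k}$. We count, up to sign, the local maximizers of $|\mathcal Sv^m|$ with nonzero value on the unit sphere. For the regular simplex with $m,n\ge4$ there are at most $n$. We show that this linear bound fails for the nearest larger classes. For even $m\ge4$ and $n\ge4k$ divisible by $k$, there are equal-norm tight frames and weights of both signs whose local maximizers have at least $(n/k-3)^k$ different sign patterns. No tight frame tensor of even order has more than $(1400n/k)^k$ such patterns. If the norms may differ, then for every $m\ge4$ and fixed $k\ge1$ there can be $\Omega(n^{k+1})$ local maximizers. Finally, for even $m\ge4$, positive weights and unrestricted norms, the number of robust eigenvectors can grow faster than any prescribed power of $n$ at a suitable fixed $k$.

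## 1. Introduction

The eigenvectors of a real symmetric tensor are the stationary points of its form on the unit sphere [2, 3]. Those at which the absolute value of the form has a nonzero local maximum give the locally best symmetric rank-one approximations. We call them *locally dominant*. Finding the best one is NP-hard [4], so it is useful to know classes of tensors that have few of them.

The basic class consists of the orthogonally decomposable (odeco) tensors, whose locally dominant eigenvectors are their generators [5, 6]. For positive weights, the global topology of their landscape was recently determined in [7]. Oeding, Robeva and Sturmfels [8] replaced the orthonormal basis by a unit-norm tight frame of $n$ vectors in $\mathbb R^{n-k}$. We call $k$ the *excess*.

Excess one gives the regular simplex. Its local maximizers in order three were found in [9], and its eigenvectors and their robustness were studied in [10, 11, 12]. Wang [1] rewrote the problem as a separable model with one linear constraint. He identified the locally maximized points by their sign pattern: one coordinate has a sign different from all the others. He also asked what happens when weights are introduced.

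Less is known for larger excess. Example 5.1 of [8] shows that the frame need not be recoverable from the eigenvectors. In order four, benign landscapes are known for sufficiently incoherent generators with equal or nearly equal weights [13, 14]. To our knowledge, no superlinear lower bound on the number of locally dominant eigenvectors was known for any fixed excess.

This paper extends the separable model of [1] to $k$ constraints and determines how far the linear count survives.

- **Equal norms, even $m\ge4$.** With real weights, and $n\ge4k$ divisible by $k$, the largest possible number of sign patterns of locally dominant eigenvectors lies between $(n/k-3)^k$ and $(1400n/k)^k$ (Theorems 1 and 3). The number of such eigenvectors is at most $n$ in excess one (Theorem 2), and can be quadratic in excess two.
- **Arbitrary norms, every $m\ge4$.** Fixed excess $k\ge1$ allows $\Omega(n^{k+1})$ locally dominant eigenvectors (Theorem 4). Thus a non-regular simplex already allows quadratically many. The weights have both signs for even $m$, and can be taken positive for odd $m$.
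- **Arbitrary norms, positive weights, even $m\ge4$.** For every $d$, an excess depending only on $m$ and $d$ allows $\Omega(n^d)$ robust eigenvectors for infinitely many $n$ (Theorem 5).

Section 2 fixes the definitions and Section 3 gives the reformulated model. Section 4 proves the upper bounds and Section 5 constructs the examples. Open questions are listed in Section 6, and three auxiliary lemmas are proved in the Appendix.

## 2. Background

### 2.1 Preliminaries

Throughout, $m\ge4$ is the order and $q=m-2$. We write $\mathbf 1$ for the all-ones vector, $e_i$ for the standard basis vectors, and $w^{\circ m}$ for the $m$-fold outer power of $w$. Contracting $\mathcal S$ with $j$ copies of $v$ gives $\mathcal Sv^j$.

The *index* of a quadratic form is the largest dimension of a subspace on which it is negative definite. The index of a stationary point is that of its Hessian, and the point is *nondegenerate* if the Hessian is.

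### 2.2 Optimization theories of tensor eigenpairs

A real unit vector $v$ is an eigenvector of $\mathcal S$ with eigenvalue $\alpha$ if $\mathcal Sv^{m-1}=\alpha v$. Put
$$H(v)=(m-1)\mathcal Sv^{m-2}-\alpha I .$$
At a local maximizer of $\mathcal Sv^m$ on the sphere, $H(v)$ is negative semidefinite on $v^\perp$. If it is negative definite there, then $v$ is a nondegenerate local maximizer.

**Definition 1.** An eigenvector $v$ is *locally dominant* if $|\mathcal Sv^m|$ has a nonzero local maximum on the sphere at $v$. The vectors $\pm v$ are counted once.

An eigenvector is *robust* if it is an attracting fixed point of the power map $v\mapsto\mathcal Sv^{m-1}/\|\mathcal Sv^{m-1}\|$. For $\alpha>0$, the Jacobian of this map on $v^\perp$ is
$$(m-1)\mathcal Sv^{m-2}/\alpha=I+H(v)/\alpha ,\tag{1}$$
and $v$ is robust if its spectral radius there is less than one [10, Lemmas 3.2 and 3.3].

### 2.3 Tight frame and tensor

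**Definition 2.** The columns of $W=(w_1,\dots,w_n)\in\mathbb R^{(n-k)\times n}$ form a *tight frame of excess $k$* if $WW^T=I$. The frame is *equal-norm* if all $w_i$ have the same length. A *tight frame tensor* is
$$\mathcal S=\sum_{i=1}^n\lambda_iw_i^{\circ m},\qquad \lambda_i\in\mathbb R .$$
The *sign pattern* of $v$ is $(\operatorname{sgn}w_i^Tv)_{i\le n}$, taken up to a global sign.

**Remark 1.** A common scaling of the frame can be absorbed in the weights, so equal-norm and unit-norm tight frames give the same tensors. Local minimizers of $|\mathcal Sv^m|$ are not counted, since even odeco tensors can have exponentially many of them.

## 3. Problem reformulation for tight frame tensor eigenpairs

The map $W^T$ is an isometry onto a subspace
$$\mathbb L=\operatorname{Null}(B),\qquad B=(b_1,\dots,b_n)\in\mathbb R^{k\times n}.$$
Every subspace of codimension $k$ arises in this way. If the $b_i$ are unit vectors and $BB^T=pI$, then $W^TW=I-B^TB/p$ has constant diagonal, so the frame is equal-norm. This is the usual Naimark complement. The case $B=\mathbf 1^T$ is the regular simplex of [1].

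We remove the sphere constraint by considering
$$E(u)=\sum_{i=1}^n\Big(\frac{u_i^2}2-\frac{\lambda_iu_i^m}m\Big),\qquad u\in\mathbb L .$$
A point $u\in\mathbb L$ is stationary if and only if, for some $\beta\in\mathbb R^k$,
$$u_i-\lambda_iu_i^{q+1}=b_i^T\beta\qquad(1\le i\le n).\tag{2}$$
The Hessian is the restriction to $\mathbb L$ of
$$D=\operatorname{diag}(D_i),\qquad D_i=1-(q+1)\lambda_iu_i^q .$$

**Lemma 1.** *The map $v\mapsto u=\alpha^{-1/q}W^Tv$ is a bijection from the eigenvectors with eigenvalue $\alpha>0$ to the nonzero stationary points of $E$. If $v$ is locally dominant, then $u$ has index one. If $u$ is nondegenerate of index one, then $v$ is a nondegenerate locally dominant eigenvector.*

*Proof.* We have $E(W^Tx)=\|x\|^2/2-\mathcal Sx^m/m$. Its gradient vanishes at $x=rv$, $r>0$, exactly when $\mathcal Sv^{m-1}=r^{-q}v$. The Hessian there is $-H(v)/\alpha$, which has $v$ as an eigenvector with eigenvalue $-q$. Now apply Section 2.2. ∎

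Negative eigenvalues are handled by replacing $\lambda$ with $-\lambda$. If $k=0$, every nonzero $u_i$ has $D_i=-q$. Index one then means that $u$ has a single nonzero entry, which recovers the odeco count.

## 4. Structure of the locally dominant points

### 4.1 Even $m$ case with arbitrary excess

For a solution of (2), call $i$ *exceptional* if $\operatorname{sgn}u_i\ne\operatorname{sgn}b_i^T\beta$.

**Lemma 2.** *Let $m$ be even. There is a set $\mathbb J$ of at most $3k$ indices, depending only on $\mathbb L$ and $\lambda$, such that every stationary point of index one has at most one exceptional index outside $\mathbb J$.*

*Proof.* Let $\mathbb P=\{i:\lambda_i>0\}$. Then $D_i\le1$ on $\mathbb P$. By (2), an exceptional index has $\lambda_iu_i^q\ge1$. Hence it lies in $\mathbb P$ and has $D_i\le-2$.

Let $\Pi$ be the orthogonal projector of $\mathbb R^{\mathbb P}$ onto the orthogonal complement of $\mathbb L\cap\mathbb R^{\mathbb P}$. Its trace is at most $k$, so $\mathbb J=\{i\in\mathbb P:\Pi_{ii}\ge1/3\}$ has at most $3k$ elements.

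Suppose that $i,j\notin\mathbb J$ are distinct and exceptional. For $0\ne g\in\operatorname{span}(e_i,e_j)$ put $h=g-\Pi g\in\mathbb L$. Since $g^T\Pi g\le(\Pi_{ii}+\Pi_{jj})\|g\|^2$, we have $\|h\|^2>\|g\|^2/3$. Also
$$\|h\|^4=(g^Th)^2\le\|g\|^2(h_i^2+h_j^2),$$
so $h_i^2+h_j^2>\|h\|^2/3$. Therefore
$$h^TDh\le\|h\|^2-3(h_i^2+h_j^2)<0 .$$
The index is then at least two, a contradiction. ∎

**Theorem 1.** *Let $m\ge4$ be even and $1\le k<n$. The locally dominant eigenvectors of any tight frame tensor with $n$ generators and excess $k$ have at most $(1400n/k)^k$ sign patterns.*

*Proof.* Let $A(n,d)$ be the largest number of sign vectors, zeros included, of $n$ affine functions on $\mathbb R^d$. The standard recursion $A(n,d)\le A(n-1,d)+2A(n-1,d-1)$ gives $A(n,d)\le\sum_{j\le d}2^j\binom nj$. Every nonzero sign vector of $B^T\beta$ occurs on one of two generic hyperplanes $c^T\beta=\pm1$. So the number of sign vectors of $B^T\beta$ is at most
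$$K=1+2\sum_{j<k}2^j\binom nj\le3\cdot2^{k-1}e^k(n/k)^{k-1}.$$

By Lemma 2, the signs of $u$ are determined by those of $B^T\beta$, the signs on $\mathbb J$, and at most one further nonzero entry with its position. Counting both $\lambda$ and $-\lambda$, there are at most
$$2\cdot27^k(2n+1)K\le9k\,(54e\,n/k)^k\le(1400n/k)^k$$
patterns. ∎

### 4.2 Regular simplex case with real weights

The next bound shows that the examples of Section 5 cannot exist for the regular simplex, whatever the signs of the weights.

**Theorem 2.** *Let $m,n\ge4$. A tensor generated by an equal-norm tight frame of $n$ vectors and excess one, with arbitrary real weights, has at most $n$ locally dominant eigenvectors.*

*Proof.* After changing signs of generators, $B=\mathbf 1^T$. Let $u\ne0$ be stationary of index one.

**Step 1: exactly one negative entry.** Suppose $\beta=0$. Then all $D_i\le1$, and two nonzero entries $u_j,u_l$ have $D_j=D_l=-q$. The vectors
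$$e_j-e_l,\qquad e_j+e_l-\tfrac2{n-2}\textstyle\sum_{i\ne j,l}e_i$$
lie in $\mathbb L$, are $D$-orthogonal, and are both negative for $D$. This is impossible.

Replacing $u$ by $-u$ for even $m$, or $(u,\lambda)$ by $(-u,-\lambda)$ for odd $m$, we may therefore assume $\beta>0$. Then all $u_i\ne0$ and
$$D_i=(q+1)\beta/u_i-q.\tag{3}$$
The form $\sum h_i^2/u_i$ on $\mathbb L$ has $u$ in its kernel. If $u_j,u_l<0$, this form is nonpositive on the plane spanned by $u$ and $e_j-e_l$. By (3), $D$ is then negative definite on that plane.

Hence exactly one entry $u_j=-U$ is negative, and
$$(-1)^q\lambda_j=(U+\beta)/U^{q+1},\qquad U=\sum_{i\ne j}u_i.\tag{4}$$
For given $j$, the left side is positive for at most one of $\pm\lambda$. It remains to show that, for fixed weights, each $j$ arises from at most one such $u$.

**Step 2: the case where $D_i\ge0$ for all $i\ne j$.** Consider the positive roots of $x-\lambda_ix^{q+1}=\beta$. If $\lambda_i\le0$ there is one, $x_i^-(\beta)$, and it has $D_i>0$. If $\lambda_i>0$ and $\beta$ is small there are two, $x_i^-<x_i^+$, with $D_i>0$ and $D_i<0$ respectively. They merge and disappear at a value of $\beta$ that decreases with $\lambda_i$. Let $\beta^*\le\infty$ be the least such value over $i\ne j$.

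In the present case $u_i=x_i^-(\beta)$ for all $i\ne j$. Both $x_i^-$ and
$$(x_i^-)^{q+1}/\beta=1/\big((x_i^-)^{-q}-\lambda_i\big)$$
increase with $\beta$. So the right side of (4), namely $\Lambda(\beta)=U^{-q}+\beta U^{-q-1}$, is strictly decreasing. This case gives at most one solution.

**Step 3: the case where $D_l<0$ for some $l\ne j$.** All remaining $D_i$ are positive, since otherwise $D$ is negative definite on the vectors of $\mathbb L$ supported on $\{i,j,l\}$. Put $\omega_i=-q/D_i$. By (3),
$$a:=\omega_j\in(0,1),\qquad b:=\omega_l>1,\qquad y_i:=-\omega_i>0\quad(i\ne j,l).$$
The constraint $\sum u_i=0$ and Lemma 6(i) give, respectively,
$$\frac a{1-a}=\frac b{b-1}+\sum\frac{y_i}{1+y_i},\qquad \Sigma:=\sum_{i=1}^n\omega_i=a+b-\sum y_i\ge0.\tag{5}$$

We claim that (5) implies, for each $y=y_i$ and $c=y-b$,
$$3bcy<2by+2c^2.\tag{6}$$
This is clear if $c\le0$. Otherwise let $\delta$ be the sum of the other $y_{i'}$, which is positive since $n\ge4$. Then $0<c\le a-\delta$, so
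$$\frac c{1-c}\le\frac a{1-a}-\delta<\frac b{b-1}+\frac y{1+y}.$$
Clearing denominators gives (6).

By (2) and (3), $\lambda_i\beta^q=q^q(q+1)^{-q-1}\chi(1/\omega_i)$, where $\chi(x)=(1-x)^q(1+qx)$. For $x<1$,
$$\chi'(x)=-q(q+1)x(1-x)^{q-1}\ge-q(q+1)x(1-x).$$
Moreover, (6) gives
$$\int_{-1/y}^{1/b}x(1-x)\,dx=\Big(\frac1b+\frac1y\Big)\frac{3bcy-2by-2c^2}{6b^2y^2}<0 .$$
Thus $\lambda_l>\lambda_i$ for all $i\ne j,l$. In particular $l$ is determined by $j$, and $x_l^\pm$ merge at $\beta^*$.

**Step 4: uniqueness.** Let $\beta$ vary in $(0,\beta^*)$, with $u_l=x_l^+$, $u_i=x_i^-$ for $i\ne j,l$, and $u_j=-U$. Define all $D_i$ by (3), and let $\bar\Lambda(\beta)$ be the right side of (4). The equality in (5) holds along this curve. Since $u_i'=1/D_i$ for $i\ne j$,
$$\bar\Lambda'=\frac{1+D_jU'}{U^{q+1}}=\frac{\Sigma}{aU^{q+1}} .$$
At a zero of $\Sigma$ we also have $u_j'=1/D_j$. Differentiating (3) there gives
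$$(q+1)\beta\,\Sigma'=\sum\omega_i(\omega_i-1)(\omega_i+q)\ge a^3+a^2+b^3+b^2-\sum(y_i^3-y_i^2).$$

The right side is positive. If all $y_i\le b$, the last sum is at most $(a+b)(b^2-b)<b^3$. If some $y=b+c>b$, then $c<a$ and all other $y_i$ are below one. In that case (6) is equivalent to $y^3-y^2<b^3+b^2+c^3+c^2$, which suffices.

Hence $\{\Sigma\ge0\}$ is an interval ending at $\beta^*$. On it, $\bar\Lambda$ increases strictly to $\Lambda(\beta^*)=\min\Lambda$. So Step 3 gives at most one solution, and if it gives one, Step 2 gives none. ∎

## 5. Construction of many locally dominant points

Each construction has two scales. A large-scale variable supplies the single negative direction of $E$, and the small-scale variables have many local minimizers. Lemma 7 combines the two.

Let $R$ be the inverse of $x\mapsto x+x^{q+1}$ on $[0,\infty)$, extended as an odd function when $q$ is even. By Lagrange inversion, near zero,
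$$R(\tau)=\sum_{\ell\ge0}(-1)^\ell f_\ell\,\tau^{q\ell+1},\qquad f_\ell=\frac1{q\ell+1}\binom{(q+1)\ell}{\ell}>0.\tag{7}$$

### 5.1 Even $m$ case with equal norms

We first show that adding a linear term to the regular simplex model creates many local minimizers.

**Lemma 3.** *Let $m$ be even and $p\ge4$. There are $\mu,t\in\mathbb R^p$, with all $\mu_i\ne0$ and $t_1=t_2=\mathbf 1^Tt=0$, such that*
$$G(z)=\sum_{i=1}^p\Big(\frac{z_i^2}2-\frac{\mu_iz_i^m}m-t_iz_i\Big)$$
*has at least $p-3$ nondegenerate local minimizers on $\mathbf 1^\perp$ that have no zero entries and have distinct sign vectors.*

*Proof.* We construct smooth functions $z_1,\dots,z_r$ on an open interval, with
$$z_i-\mu_iz_i^{q+1}-t_i=\tau,\qquad z_1'<0<z_2',\dots,z_r' .$$
Let $Y=\sum z_i$. Call a zero of $Y$ *good* if $-1<Y'<0$ and no $z_i$ vanishes there. By Lemma 6(ii), a good zero gives a nondegenerate local minimizer.

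For $r=2$ take $\mu_1=2/(q+1)$ and $\mu_2=-1/(q+1)$, and choose $t_1,t_2$ so that $z_1(0)=1$ and $z_2(0)=-1$. Then $z_1'(0)=-1$ and $z_2'(0)=1/2$, so $0$ is a good zero.

Suppose we have a finite set of good zeros with distinct sign vectors. For any $\tau_*$ and small $\delta>0$, append
$$z_{r+1}(\tau)=\delta R\big((\tau-\tau_*)/\delta\big),\qquad\mu_{r+1}=-\delta^{-q},\qquad t_{r+1}=-\tau_* .$$
As $\delta\to0$, this function tends to zero in $C^1$ on compact sets avoiding $\tau_*$. So each of our good zeros other than $\tau_*$ persists and keeps its old signs.

If $\tau_*$ is one of our good zeros, with $Y'(\tau_*)=-c$, then
$$\delta^{-1}(Y+z_{r+1})(\tau_*+\delta x)\longrightarrow R(x)-cx$$
locally in $C^1$. On $(0,\infty)$ the function $R$ is increasing and strictly concave, with $R'(0)=1>c$ and $R(x)/x\to0$. So the limit has two zeros $\pm x_0\ne0$, with slope in $(-c,0)$. Thus $\tau_*$ splits into two good zeros, distinguished by the sign of $z_{r+1}$.

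Repeated splitting gives $p-3$ good zeros for $r=p-2$. Translate $\tau$ so that $\sum t_i=0$. Then append two more functions with $\tau_*=0$, which does not decrease the count. Relabel these two as $1$ and $2$. ∎

The linear term is now produced by tilting $k$ mutually orthogonal regular simplices.

**Theorem 3.** *Let $m\ge4$ be even, $k\ge1$, $p\ge4$ and $n=kp$. There are an equal-norm tight frame of $n$ vectors and excess $k$, and nonzero real weights, whose tensor has at least*
$$(p-2)(p-3)^{k-1}$$
*nondegenerate locally dominant eigenvectors with distinct sign patterns. The frame can be taken arbitrarily close to an orthogonal sum of $k$ regular simplex frames.*

*Proof.* **The large scale.** Let $E_0(\xi)=\sum_{i\le p}(\xi_i^2/2-\xi_i^m/m)$ and
$$\xi^{(j)}=\gamma(\mathbf 1-pe_j),\qquad\gamma^q=\frac p{(p-1)^{q+1}+1},\quad\gamma>0 .$$
Then $\nabla E_0(\xi^{(j)})=\beta_0\mathbf 1$, with $\beta_0=\gamma-\gamma^{q+1}>0$. Since $(q+1)\gamma^q<1$, the Hessian is positive definite on $\{h\perp\mathbf 1:h_j=0\}$. It is negative on $\xi^{(j)}$. So $\xi^{(j)}$ is a nondegenerate stationary point of index one on $\mathbf 1^\perp$. These are the maximizers found in [1], and they settle $k=1$. Assume $k\ge2$.

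**The frame.** Take $\mu,t$ from Lemma 3. For small $\varepsilon$, define small angles by
$$\sin\theta_i\cos\theta_i=\varepsilon t_i/\beta_0,\qquad\sigma=\sum_i\sin^2\theta_i,\qquad2\sin^2\psi_a=(k-1-a)\sigma\quad(0\le a<k).$$
All the angles can be chosen analytic in $\varepsilon$ and $O(\varepsilon)$, and $\psi_{k-1}=0$. Index the basis of $\mathbb R^k$ by $0,\dots,k-1$. The columns of $B$ are the unit vectors
$$\begin{aligned}
b_{a,1},\,b_{a,2}&=\cos\psi_a\,e_a\pm\sin\psi_a\,e_{a+1}&&(0\le a<k),\\
b_{0,i}&=e_0&&(3\le i\le p),\\
b_{a,i}&=\cos\theta_i\,e_a+\sin\theta_i\,e_0&&(1\le a<k,\ 3\le i\le p).
\end{aligned}$$
The off-diagonal entries of $BB^T$ vanish, by the paired signs and $\mathbf 1^Tt=0$. Its diagonal entries, for $a=0$ and $a\ge1$ respectively, are
$$p-2\sin^2\psi_0+(k-1)\sigma=p,\qquad p-\sigma-2\sin^2\psi_a+2\sin^2\psi_{a-1}=p .$$
So the frame is equal-norm. As $\varepsilon\to0$, its Gram matrix tends to that of $k$ orthogonal regular simplices. Give block $0$ the weights $\varepsilon^q$, and every other block the weights $\mu_1,\dots,\mu_p$.

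**The small scale.** Write $u=(x/\varepsilon,z^1,\dots,z^{k-1})$ and $\kappa=\lim\psi_0/\varepsilon$. The equation $Bu=0$ reads
$$\begin{aligned}
\mathbf 1^Tx&=\varepsilon^2\Big(\frac{\kappa^2}2(x_1+x_2)-\frac1{\beta_0}\sum_{a\ge1}t^Tz^a\Big)+O(\varepsilon^3),\\
\mathbf 1^Tz^1&=-\kappa(x_1-x_2)+O(\varepsilon),\qquad\mathbf 1^Tz^a=O(\varepsilon)\quad(a\ge2).
\end{aligned}\tag{8}$$
The remainders are linear in $(x,z)$ and analytic in $\varepsilon$.

Put $x=\xi+\rho_0\mathbf 1$ and $z^a=\zeta^a+\rho_a\mathbf 1$, with $\xi,\zeta^a\perp\mathbf 1$. Then (8) determines the $\rho_a$ as analytic functions of $(\xi,\zeta,\varepsilon)$, with $\rho_0=O(\varepsilon^2)$. In these coordinates on $\mathbb L$,
$$\varepsilon^2E=E_0(x)+\varepsilon^2\sum_{a\ge1}\big(G(z^a)+t^Tz^a\big)=E_0(\xi)+\varepsilon^2E_1(\xi,\zeta,\varepsilon),$$
with $E_1$ analytic.

Take $\xi=\xi^{(j)}$ with $j\ge3$. Then $\xi_1=\xi_2$, so $z^a=\zeta^a$ at $\varepsilon=0$. Also $E_0(x)-E_0(\xi)=\beta_0\mathbf 1^Tx+O(\varepsilon^4)$. The first line of (8) therefore gives
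$$E_1(\xi^{(j)},\zeta,0)=\text{const}+\sum_{a\ge1}G(\zeta^a).$$

There are $p-2$ choices of $j$, and $p-3$ choices of a minimizer for each $\zeta^a$. For small $\varepsilon>0$, Lemmas 7 and 1 turn every combined choice into a nondegenerate locally dominant eigenvector with the corresponding signs. Block $0$ always has exactly one negative entry, so the patterns are distinct even up to a global sign. ∎

**Corollary 1.** *Let $m\ge4$ be even, and consider tensors with real weights generated by equal-norm tight frames of $n$ vectors and excess $k$.*

*(i) If $k\ge1$ divides $n$ and $n\ge4k$, the largest possible number of sign patterns of locally dominant eigenvectors lies between $(n/k-3)^k$ and $(1400n/k)^k$.*

*(ii) Let $n\ge8$ be even. The number of locally dominant eigenvectors is at most $n$ for $k\le1$, and can be at least $(n-4)(n-6)/4$ for $k=2$.*

**Remark 2.** Fixing $p\ge5$ gives at least $(p-3)^{n/p}$ locally dominant eigenvectors. The count is thus exponential at a redundancy $n/(n-k)=p/(p-1)$ that can be arbitrarily close to one. The weights have both signs and very different sizes, so there is no conflict with [13, 14].

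### 5.2 Arbitrary $m\ge4$ with unrestricted norms

When the entries of $B$ are free, no linear term is needed. The reason is an identity between two trinomial roots. For $\tau\ge0$, let $T(\tau)\ge1$ solve $T^{q+1}-T=\tau$. The transform method used below goes back to Mellin [15].

**Lemma 4.** *For $q\ge2$ and $\tau>0$,*
$$T(\tau)-1=\int_0^\infty R(a\tau)\,\varrho(a)\frac{da}a,\qquad\varrho(a)=\frac{\sin(\pi/q)}{\pi\,(1+2a\cos(\pi/q)+a^2)}>0 .$$

*Proof.* Let $0<\operatorname{Re}\nu<q/(q+1)$. Substituting $x=T(\tau)$ and $x=R(\tau)$ gives two beta integrals:
$$\int_0^\infty\tau^{\nu-1}T'(\tau)\,d\tau=\int_1^\infty(x^{q+1}-x)^{\nu-1}dx=\frac{\Gamma(\nu)\,\Gamma(1-\nu-\nu/q)}{q\,\Gamma(1-\nu/q)},$$
$$\int_0^\infty\tau^{\nu-1}R'(\tau)\,d\tau=\int_0^\infty(x^{q+1}+x)^{\nu-1}dx=\frac{\Gamma(\nu/q)\,\Gamma(1-\nu-\nu/q)}{q\,\Gamma(1-\nu)} .$$
By the reflection formula, their ratio is $\sin(\pi\nu/q)/\sin\pi\nu$. This equals $\int_0^\infty a^{-\nu}\varrho(a)\,da$, by the classical integral [16, §3.252]
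$$\int_0^\infty\frac{a^{-\nu}\,da}{1+2a\cos\theta+a^2}=\frac{\pi\sin\nu\theta}{\sin\pi\nu\,\sin\theta}\qquad(0<\theta<\pi).$$
So the continuous functions $T'(\tau)$ and $\int R'(a\tau)\varrho(a)\,da$ have the same Mellin transform on a strip, and are equal. Integrate from $0$ to $\tau$. ∎

**Lemma 5.** *For each $s\ge1$ there are $\mu,b\in\mathbb R^{2s+1}$ without zero entries, and $y\in\mathbb R$, such that $G(z)=\sum_i(z_i^2/2-\mu_iz_i^m/m)$ has at least $s$ nondegenerate local minimizers on $\{b^Tz=y\}$.*

*Proof.* The vectors $g(a)=(R(aj))_{j=1}^{2s}$, $a>0$, span $\mathbb R^{2s}$. Indeed, if $\sum\gamma_jR(aj)\equiv0$, then (7) gives $\sum\gamma_jj^{q\ell+1}=0$ for all $\ell$. This Vandermonde system forces $\gamma=0$.

By Lemmas 4 and 8, for small $\eta>0$ there are $a_i,c_i>0$ such that
$$Y(\tau)=\sum_{i=1}^{2s}c_iR(a_i\tau)-T(\tau)$$
satisfies $Y(j)=-1-(-1)^j\eta$ for $j=1,\dots,2s$. Choose a regular value $y$ of $Y$ with $|y+1|<\eta$. Each of the $s$ intervals $(2l-1,2l)$ contains a point where $Y=y$ and $Y'<0$.

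Set $\mu_0=1$, $b_0=-1$ and $z_0(\tau)=T(\tau)$. For $i\ge1$ set
$$\mu_i=-(a_i/c_i)^{q/2},\qquad b_i=\sqrt{a_ic_i},\qquad z_i(\tau)=\sqrt{c_i/a_i}\,R(a_i\tau).$$
Then $z_i-\mu_iz_i^{q+1}=b_i\tau$ for all $i$, and $b^Tz=Y$. The second derivative $1-(q+1)\mu_iz_i^q$ is negative for $i=0$ and positive otherwise. Lemma 6(ii) applies. ∎

**Theorem 4.** *Let $m\ge4$, $k\ge1$ and $n\ge3k+2$. There is a tight frame tensor with $n$ generators, not necessarily of equal norm, and excess $k$ that has at least*
$$2\Big\lfloor\frac{n-k}{2k+2}\Big\rfloor^{k+1}$$
*nondegenerate locally dominant eigenvectors. For odd $m$, all weights can be taken positive.*

*Proof.* Let $s=\lfloor(n-k)/(2k+2)\rfloor$ and $p=n-k(2s+1)\ge2s$. With $\mu,b,y$ from Lemma 5, define
$$\mathbb L=\{(\xi/\varepsilon,z^1,\dots,z^k):\ \xi\in\mathbb R^p,\ b^Tz^a=y\,\mathbf 1^T\xi\ \text{ for }1\le a\le k\}.$$
This subspace has codimension $k$. Give the first $p$ coordinates the weight $\varepsilon^q$, and each block $z^a$ the weights $\mu$. Write $z^a=\zeta^a+y(\mathbf 1^T\xi)b/\|b\|^2$ with $\zeta^a\perp b$. Then
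$$\varepsilon^2E=\sum_{i=1}^p\Big(\frac{\xi_i^2}2-\frac{\xi_i^m}m\Big)+\varepsilon^2\sum_{a=1}^kG(z^a).$$

Each $\xi=e_j$ is a nondegenerate stationary point of index one of the first sum. For each of them, the second sum has at least $s^k$ nondegenerate local minimizers in $\zeta$. Lemmas 7 and 1 give $ps^k\ge2s^{k+1}$ eigenvectors, no two of them opposite.

For odd $m$, replace $(\lambda_i,w_i)$ by $(-\lambda_i,-w_i)$ whenever $\lambda_i<0$. ∎

For $k=1$ this gives about $n^2/8$ locally dominant eigenvectors from $n$ generators in $\mathbb R^{n-1}$. So the equal-norm hypothesis cannot be dropped from Theorem 2.

### 5.3 Even $m$ case with positive weights

The eigenvectors constructed so far are not claimed to be robust. Robust ones can be obtained at the cost of a larger excess.

**Theorem 5.** *Let $m\ge4$ be even, $d\ge1$ and $k=\binom{2d+m-1}m$. For every $N\ge1$ there is a tight frame tensor with positive weights, excess $k$ and $n=dN+2d+k$ generators, not necessarily of equal norm, that has at least $N^d$ robust eigenvectors.*

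*Proof.* For $x=(x_1,\dots,x_d)\in(\mathbb R^2)^d$ let
$$F(x)=\|x\|^m-\eta\|x\|^{m-4}\sum_a\|x_a\|^4 .$$
The powers $(g^Tx)^m$ span the $k$-dimensional space of forms of degree $m$. Their average over unit vectors $g$ is a positive multiple of $\|x\|^m$. As in the proof of Hilbert's identity (see [17]), Lemma 8 gives $F=\sum_{j=1}^k(g_j^Tx)^m$ for a fixed small $\eta\in(0,1)$.

Write $x_a=r_a(\cos\theta_a,\sin\theta_a)$. The function $E_0=\|x\|^2/2-F/m$ depends only on $r$. On $\|r\|=1$, the form $F=1-\eta\sum r_a^4$ has a positive nondegenerate maximum at $\mathbf 1/\sqrt d$. By the computation in Lemma 1, $E_0(r)$ has a nondegenerate stationary point $r_0\mathbf 1$ of index one, with $r_0>0$.

Let $M=(g_1,\dots,g_k)$, and fix $\delta>0$ so small that $C=(I-\delta^2MM^T)^{1/2}$ is positive definite. Fix a small $\kappa>0$ and define $A\in\mathbb R^{2d\times dN}$ by
$$x^TAz=\frac\kappa{r_0}\sum_{a=1}^d\sum_{i=1}^Nr_a\cos(\theta_a-\pi i/N)\,z_{ai}.$$
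Take
$$\mathbb L=\{(\delta M^Tx,\ Cx-\varepsilon^2C^{-1}Az,\ \varepsilon z):x\in\mathbb R^{2d},\ z\in\mathbb R^{dN}\},$$
which has codimension $k$. Give the three groups of coordinates the weights $\delta^{-m}$, $\varepsilon^4$ and $\varepsilon^{-q}$. Then
$$E=E_0(r)+\varepsilon^2\Big[\sum_{a,i}\Big(\frac{z_{ai}^2}2-\frac{z_{ai}^m}m\Big)-x^TAz\Big]+O(\varepsilon^4),$$
with a remainder that is polynomial in $(x,z,\varepsilon)$.

For small $|\tau|$, the function $z^2/2-z^m/m-\tau z$ has a nondegenerate local minimum near zero. By Lagrange inversion its value is $-\phi(\tau)$, where $\phi(\tau)=\sum_\ell f_\ell\tau^{q\ell+2}/(q\ell+2)$. At $r=r_0\mathbf 1$, eliminating $z$ from the bracket therefore leaves $-\sum_a\Psi(\theta_a)$, where
$$\Psi(\theta)=\sum_{i=1}^N\phi\big(\kappa\cos(\theta-\pi i/N)\big).$$

Since all $f_\ell>0$, we have $\phi(\kappa\cos\theta)=\sum_{j\ge0}\gamma_j\cos2j\theta$ with all $\gamma_j>0$. Hence $\Psi=N\sum_j\gamma_{jN}\cos2jN\theta$. It has a nondegenerate maximum at each multiple of $\pi/N$.

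Apply Lemma 7 with $\xi=r$ and $\zeta=(\theta,z)$. It gives $(2N)^d$ nondegenerate stationary points of index one, hence at least $N^d$ eigenvectors up to sign. At each of them the Jacobian (1) is positive semidefinite, because $m$ is even and the weights are positive. Its eigenvalues are less than one, because $H(v)$ is negative definite on $v^\perp$. So these eigenvectors are robust. ∎

## 6. Future Work

1. Theorem 1 bounds the number of sign patterns, and one pattern may contain many maximizers. Beyond the odeco case and Theorem 2, we have no polynomial upper bound for the number of isolated locally dominant eigenvectors. Is the exponent $k+1$ in Theorem 4 optimal, at least for $k=1$?

2. Theorem 3 needs even order, and the representation in Lemma 4 degenerates for $m=3$. Equal-norm frames in odd order, and all frames in order three, remain to be treated.

3. Theorem 5 gives an exponent of order $k^{2/m}$. Can robust eigenvectors, or positive weights in even order, reach an exponent linear in $k$?

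## 7. Appendix

The following facts are standard. Short proofs are included for completeness.

**Lemma 6.** *(i) Let $D$ be symmetric and invertible, with $b^TD^{-1}b\ne0$. Then $D$ is nondegenerate on $b^\perp$. Its index there equals the index of $D$ if $b^TD^{-1}b>0$, and is one less otherwise.*

*(ii) Let $g_i$ be smooth functions, and let a smooth curve $z(\tau)$ satisfy $g_i'(z_i(\tau))=b_i\tau$. Put $Y=b^Tz$. Suppose that at $\tau_0$ one $g_i''(z_i)$ is negative, all others are positive, and $Y'<0$. Then $z(\tau_0)$ is a nondegenerate local minimizer of $\sum g_i(z_i)$ on $\{b^Tz=Y(\tau_0)\}$.*

*Proof.* The space $b^\perp$ is the $D$-orthogonal complement of $h=D^{-1}b$, and $h^TDh=b^TD^{-1}b$. Sylvester's law of inertia gives (i). For (ii), take $D=\operatorname{diag}(g_i'')$ and note that $Y'=b^TD^{-1}b$. ∎

**Lemma 7.** *Let $E_0(\xi)$ and $E_1(\xi,\zeta,\varepsilon)$ be smooth. Let $\xi_0$ be a nondegenerate stationary point of $E_0$ of index one, and let $\zeta_0$ be a nondegenerate local minimizer of $E_1(\xi_0,\cdot,0)$. For small $\varepsilon>0$, the function $E_0+\varepsilon^2E_1$ has a nondegenerate stationary point of index one, which tends to $(\xi_0,\zeta_0)$ as $\varepsilon\to0$.*

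*Proof.* Consider the system $\nabla E_0+\varepsilon^2\nabla_\xi E_1=0$, $\nabla_\zeta E_1=0$. At $(\xi_0,\zeta_0)$ and $\varepsilon=0$, its Jacobian is block triangular and invertible. The implicit function theorem gives the stationary point. After congruence by $\operatorname{diag}(I,\varepsilon^{-1}I)$, its Hessian tends to $\nabla^2E_0(\xi_0)\oplus\nabla_\zeta^2E_1(\xi_0,\zeta_0,0)$. ∎

**Lemma 8.** *Let $\vartheta$ be a positive measure of full support on a metric space $X$. Let $g:X\to\mathbb R^r$ be continuous and integrable, with values spanning $\mathbb R^r$ and with $\int g\,d\vartheta\ne0$. Then every vector sufficiently close to $\int g\,d\vartheta$ equals $\sum_{i=1}^rc_ig(x_i)$ for some $c_i>0$ and some $x_i\in X$, not necessarily distinct.*

*Proof.* Suppose the integral is not interior to the convex cone generated by $g(X)$. Then some nonzero linear functional is nonnegative on $g(X)$ and nonpositive at the integral. It must vanish on $g(X)$, which contradicts the spanning assumption. Now apply Carathéodory's theorem for cones, splitting a term if fewer than $r$ occur. ∎
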